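\documentclass[10pt,a4paper,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hn}[1]{\|#1\|_{\hat H}}

\begin{document}

\title{\bf A Short Convergence Proof for Sequential Least-Squares Estimators with Fast Randomized Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Chen, Xie and Yang for Sequential Least-Squares Estimators with Fast Randomized Sketching (SLSE-FRS). The theorem says that the prediction error decays at rate $1/3$ to the level of the ordinary least-squares estimator. A classical energy identity and one completed square replace the spectral analysis of the iteration matrix and Gelfand's formula, and one recursion covers both stages of the method. The proof also gives numerical values for the two unspecified constants of the theorem, and it applies whether or not the momentum is reset between subproblems.

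\bigskip
\noindent{\bf Keywords:} least-squares estimation, randomized sketching, heavy-ball method, energy identity

\noindent{\bf MSC codes:} 65F10, 65F20, 68W20
\end{abstract}

\section{Introduction}

Consider the linear statistical model
\[
Y=X\beta+\zeta .
\]
The feature matrix $X\in\R^{N\times d}$ has full column rank, the parameter $\beta\in\R^d$ is unknown, and the noise $\zeta$ is centered with covariance $\sigma^2I_N$. The ordinary least-squares (OLS) estimator
\[
\hat\beta=(X^\top X)^{-1}X^\top Y
\]
takes $O(Nd^2)$ operations to compute directly. Randomized sketching offers two ways to lower this cost when $N\gg d$.

The first is \textit{Sketch-and-Solve} \citep{sarlos}, which solves the least-squares (LS) problem for compressed data $(SX,SY)$ and gives up some precision. The second is \textit{Iterative Sketching} \citep{pilanci}, which compresses only the Hessian and recovers the precision by iterating. With Polyak's heavy-ball term \citep{polyak}, it becomes the momentum iterative Hessian sketch (M-IHS) of \citep{ozaslan}.

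The SLSE-FRS method of Chen, Xie and Yang \citep{cxy} combines the two. It runs M-IHS on sketched LS subproblems of doubling size and then on the full problem. Their main result \citep[Theorem~4.2]{cxy} states that the prediction error approaches the OLS level at rate $1/3$, provided that each subproblem receives more than some number $M$ of iterations.

The proof in \citep{cxy} bounds the preconditioned Hessian through three perturbation lemmas. It then reduces a $2d\times2d$ iteration matrix to $2\times2$ blocks, locates their complex eigenvalues, and returns to norms by Gelfand's formula. Two more lemmas treat the two stages separately. We show that the symmetry of the two Hessians makes the spectral analysis unnecessary.

\subsection{Contributions}

First, we prove the theorem with its full range of parameters and the same error bounds. The central step is to multiply the error recurrence by one vector. This exhibits a quadratic energy that shrinks by exactly the momentum parameter at each iteration, and completing a square shows that the energy controls the error. The only outside results we use are the two standard concentration inequalities behind the subspace embedding theorem that \citep{cxy} takes as given.

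Second, the constants become absolute. In \citep{cxy}, the threshold $M$ comes from a limit for the realized random iteration matrices, and the sketch-size constant $c$ is enlarged to absorb a union bound over the subproblems. We obtain $M=39$ and $c=108$.

Third, the proof in \citep{cxy} resets the momentum at the start of each subproblem, whereas Algorithm~2 of that paper carries it over. Measuring the error by its maximum over two consecutive iterates covers both versions with no extra work.

\subsection{Additional related work}

The energy we use is not new. In the Euclidean inner product it is the Lyapunov function of Merkulov and Oseledets \citep{merkulov}, who derive it by diagonalizing the Hessian and computing complex Schur forms. Orvieto \citep{orvieto} obtains related functions from the invariants of the St\"ormer--Verlet scheme. Our derivation is the usual energy method for three-level difference schemes; see \citep{richtmyer}. We apply it in the inner product of the sketched Hessian.

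Non-asymptotic heavy-ball bounds are also known. Wang, Lin and Abernethy \citep{wla} bound the powers of the iteration matrix by spectral methods, and their bound could also be used to make $M$ explicit. Epperly \citep[Appendix~B]{epperly} treats iterative sketching with optimally tuned momentum. We use neither result.

Gradient sketches of doubling size appear earlier in \citep{ids}. The follow-up paper \citep{spcg} proves an analogous theorem for a different inner solver, preconditioned conjugate gradients, by quoting the classical error bound for that solver. Our passage from one subproblem to the next follows the triangle-inequality argument of \citep{cxy}, and the final geometric series is summed as in \citep{spcg}.

\subsection{Organization}

Section~\ref{sec:alg} recalls the method, Section~\ref{sec:conv} states the convergence theorems, and Section~\ref{sec:concl} concludes. The complete proofs are in Appendix~\ref{app}.

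\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. As in \citep{cxy}, probabilities refer to the sketches, while $\E$ averages over $\zeta$ with the sketches held fixed. Logarithms are to base $e$.

\section{The SLSE-FRS method}\label{sec:alg}

Let $N$ be a power of $2$. A subsampled randomized Hadamard transform (SRHT) of size $m\le N$ is a matrix
\[
S=\sqrt{N/m}\,BHDP .
\]
Here $H$ is the orthogonal Walsh--Hadamard matrix, $D$ is diagonal with independent random signs, and $P$ is a random permutation matrix. The matrix $B$ selects the rows in a random set $J$, and $D$, $P$, $J$ are independent. The set $J$ may contain each index independently with probability $m/N$, as in \citep{cxy}, or be a uniformly random $m$-element set, as in \citep{spcg}.

The method uses SRHT matrices $S_1,\dots,S_K$ of sizes $m_i=2^{i-1}m_1\le N$ that share the factor $HDP$. Their row sets may depend on each other; in particular, they may be nested. A further SRHT matrix $\hat S$ of size $r$ defines the sketched Hessian $\hat H=(\hat SX)^\top\hat SX$.

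The 1st stage spends $a_i$ iterations on the subproblem with solution
\[
\tilde\beta^i=\arg\min_{b\in\R^d}\|S_iXb-S_iY\|^2,\qquad i=1,\dots,K .
\]
The 2nd stage spends $s$ iterations on the full problem. We regard it as subproblem $K+1$, with
\[
S_{K+1}=I_N,\qquad \tilde\beta^{K+1}=\hat\beta,\qquad a_{K+1}=s .
\]
In every subproblem, the M-IHS update for $j=0,\dots,a_i-1$ is
\begin{equation}\label{update}
\beta^i_{j+1}=\beta^i_j-\mu\hat H^{-1}(S_iX)^\top(S_iX\beta^i_j-S_iY)+\eta(\beta^i_j-\beta^i_{j-1}).
\end{equation}
The iteration starts from $\beta^1_{-1}=\beta^1_0=\beta_0$. Each later subproblem starts from $\beta^{i+1}_0=\beta^i_{a_i}$, together with either
\begin{equation}\label{rules}
\beta^{i+1}_{-1}=\beta^i_{a_i}\ \ \text{(momentum reset)}
\qquad\text{or}\qquad
\beta^{i+1}_{-1}=\beta^i_{a_i-1}\ \ \text{(momentum kept)}.
\end{equation}
Put $\mathcal T_i=a_1+\dots+a_i$ and $T=\mathcal T_{K+1}$. The output is $\beta_T=\beta^{K+1}_s$.

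\section{The convergence of SLSE-FRS}\label{sec:conv}

Since \eqref{update} is a two-step scheme, we measure the distance to a point $b\in\R^d$ by
\[
R^i_j(b)=\max\bigl\{\|X(\beta^i_j-b)\|,\ \|X(\beta^i_{j-1}-b)\|\bigr\}.
\]
The first theorem concerns a single subproblem of either stage.

\begin{theorem}\label{thm:one}
Let $N$ be a power of $2$, $\delta\in(0,1)$, $\epsilon\in(0,1/10)$, $|\mu-1|\le1/4$, and $\eta=53/36-\sqrt{17}/3$. Suppose that, with $c=108$,
\[
r\ge c\,\epsilon^{-2}\left[d+\log\left(\frac N\delta\right)\right]\log\left(\frac{ed}{\delta}\right),\qquad m_1>r .
\]
Then, with probability at least $1-2\delta$, the inequality
\begin{equation}\label{onestep}
R^i_{a_i}(\beta)\le3^{-a_i}R^i_0(\beta)+(1+3^{-a_i})\,\|X(\tilde\beta^i-\beta)\|
\end{equation}
holds simultaneously for all $i\le K+1$ with $a_i\ge40$, all starting pairs $(\beta^i_{-1},\beta^i_0)$, and all values of $\zeta$.
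\end{theorem}

When the momentum is reset, $R^i_0(\beta)=\|X(\beta^i_0-\beta)\|$, and taking expectations in \eqref{onestep} gives \citep[Theorem~4.1]{cxy}. Chaining \eqref{onestep} over the subproblems gives the main theorem, which is \citep[Theorem~4.2]{cxy} with explicit constants.

\begin{theorem}\label{thm:main}
Assume the conditions of Theorem~\ref{thm:one}, and let $a_1,\dots,a_K$ and $s$ all exceed $M=39$. Write $\delta_i=\E\|X(\tilde\beta^i-\beta)\|$ and $\delta_\star=\E\|X(\hat\beta-\beta)\|$. Then, with probability at least $1-2\delta$, for every $\beta_0\in\R^d$ and either rule in \eqref{rules},
\begin{equation}\label{basic}
\begin{split}
\E\|X(\beta_T-\beta)\|\le{}&3^{-T}\,\E\|X(\beta_0-\beta)\|\\
&+\sum_{i=1}^K(1+3^{-a_i})\,3^{-(T-\mathcal T_i)}\delta_i+(1+3^{-s})\,\delta_\star .
\end{split}
\end{equation}
If in addition $\delta_i\le C\delta_\star$ for $i=1,\dots,K$, where $C>0$, then
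\begin{equation}\label{final}
\E\|X(\beta_T-\beta)\|\le3^{-T}\,\E\|X(\beta_0-\beta)\|+\bigl[1+3^{-s}(1+2C)\bigr]\delta_\star .
\end{equation}
\end{theorem}

The right-hand side of \eqref{final} tends to the OLS error $\delta_\star$ as $s\to\infty$. The rate and the threshold have a simple source. In $a$ iterations, the squared distance to the solution of the current subproblem is multiplied by at most $60\cdot10^{-a}$, and this is less than $9^{-a}$ for $a\ge40$.

\section{Conclusions}\label{sec:concl}

Once the sketches are subspace embeddings, the convergence of SLSE-FRS follows from one energy identity, one completed square and the triangle inequality. We have not optimized $c$ or $M$. The threshold is well above the two or three inner iterations used, with other values of $\mu$, $\eta$ and $r$, in the experiments of \citep{cxy}. The iteration-count and complexity estimates of that paper are separate results and are not treated here.

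\begin{thebibliography}{99}

\bibitem{cxy}
G.-Y. Chen, D.-Y. Xie, and X. Yang.
Sequential least-squares estimators with fast randomized sketching for linear statistical models.
arXiv:2509.06856, 2025.

\bibitem{spcg}
G.-Y. Chen, D.-Y. Xie, X. Yang, and Z.-H. Zheng.
Sequential preconditioned conjugate gradient method for linear statistical models.
arXiv:2607.25272, 2026.

\bibitem{epperly}
E. N. Epperly.
Fast and forward stable randomized algorithms for linear least-squares problems.
arXiv:2311.04362, 2023.

\bibitem{merkulov}
D. Merkulov and I. Oseledets.
Another approach to build Lyapunov functions for the first order methods in the quadratic case.
arXiv:2310.15880, 2023.

\bibitem{orvieto}
A. Orvieto.
An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics.
arXiv:2301.05799, 2023.

\bibitem{ozaslan}
I. K. Ozaslan, M. Pilanci, and O. Arikan.
Iterative Hessian sketch with momentum.
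In \emph{Proc. IEEE ICASSP}, 2019.

\bibitem{pilanci}
M. Pilanci and M. J. Wainwright.
Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares.
\emph{J. Mach. Learn. Res.}, 17:1--38, 2016.

\bibitem{polyak}
B. T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.

\bibitem{richtmyer}
R. D. Richtmyer and K. W. Morton.
\emph{Difference Methods for Initial-Value Problems}, 2nd edition.
Interscience, 1967.

\bibitem{sarlos}
T. Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{Proc. 47th IEEE FOCS}, pages 143--152, 2006.

\bibitem{tropp11}
J. A. Tropp.
Improved analysis of the subsampled randomized Hadamard transform.
\emph{Adv. Adapt. Data Anal.}, 3:115--126, 2011. arXiv:1011.1595.

\bibitem{tropp12}
J. A. Tropp.
User-friendly tail bounds for sums of random matrices.
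\emph{Found. Comput. Math.}, 12:389--434, 2012. arXiv:1004.4389.

\bibitem{wla}
J.-K. Wang, C.-H. Lin, and J. Abernethy.
A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network.
In \emph{Proc. 38th ICML}, 2021. arXiv:2010.01618.

\bibitem{ids}
R. Wang, Y. Ouyang, and W. Xu.
Iterative double sketching for faster least-squares optimization.
In \emph{Proc. 39th ICML}, PMLR 162:22935--22963, 2022.

\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Notations and standard facts}

Let the columns of $U\in\R^{N\times d}$ be an orthonormal basis of the range of $X$. Call a matrix $S$ \emph{good} if $\|U^\top S^\top SU-I_d\|\le\epsilon$. Since $\epsilon<1/10$, a good matrix satisfies
\begin{equation}\label{embed}
\tfrac9{10}X^\top X\preceq(SX)^\top SX\preceq\tfrac{11}{10}X^\top X .
\end{equation}
The matrix $S_{K+1}=I_N$ is always good. Let $\mathcal E$ be the event that $\hat S,S_1,\dots,S_K$ are all good. This event depends neither on $\zeta$ nor on the iterates. On $\mathcal E$, each $\tilde\beta^i$ is unique and $\hn{v}=(v^\top\hat Hv)^{1/2}$ is a norm.

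The following two published inequalities are used only to bound $\Pr(\mathcal E)$.
\begin{itemize}
\item[(F1)] \emph{Row norms} \citep[Lemma~3.3]{tropp11}. Let $W\in\R^{N\times d}$ be a fixed matrix with orthonormal columns, and let $p\in(0,1)$. With probability at least $1-p$, every row of $HDW$ has norm at most $\bigl(\sqrt d+\sqrt{8\log(N/p)}\bigr)/\sqrt N$.

\item[(F2)] \emph{Matrix Chernoff bound.} Let $w_1,\dots,w_N\in\R^d$ satisfy $\sum_kw_kw_k^\top=I_d$ and $N\|w_k\|^2\le L$. For $\epsilon\in(0,1)$ and either choice of $J$ in Section~\ref{sec:alg},
\[
\Pr\biggl\{\Bigl\|\frac Nm\sum_{k\in J}w_kw_k^\top-I_d\Bigr\|>\epsilon\biggr\}\le2d\exp\Bigl(-\frac{\epsilon^2m}{3L}\Bigr).
\]
This is the usual simplified form of \citep[Corollary~5.2]{tropp12} for independent sampling, and of \citep[Theorem~2.2]{tropp11} for sampling without replacement.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:one}}

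We need two lemmas, both under the conditions of the theorem. The first is the standard SRHT embedding argument of \citep{tropp11}, summed over the growing sketch sizes.

\begin{lemma}\label{lem:event}
$\Pr(\mathcal E)\ge1-2\delta$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Condition on $P$ and apply (F1) with $W=PU$ and $p=\delta/2$. Except with probability $\delta/2$, the rows $w_k^\top$ of $HDPU$ satisfy, by the Cauchy--Schwarz inequality,
\[
N\|w_k\|^2\le9\,[d+\log(2N/\delta)]\le L:=18\,[d+\log(N/\delta)] .
\]
Fix such $D$ and $P$. Since $m_i\ge ir$, we have $\epsilon^2m_i/(3L)\ge2i\log(ed/\delta)$. By (F2), some $S_i$ fails to be good with conditional probability at most
\[
\sum_{i\ge1}2d\Bigl(\frac{\delta}{ed}\Bigr)^{2i}\le\frac{2\delta}{e^2-1}<\frac\delta2 .
\]
Hence $S_1,\dots,S_K$ are all good except with probability $\delta$. The same argument with the single size $r$ applies to $\hat S$.
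\end{proof}

The second lemma is deterministic and contains the whole analysis of M-IHS.

\begin{lemma}\label{lem:energy}
On $\mathcal E$, for every $i\le K+1$ with $a_i\ge40$ and every starting pair,
\[
R^i_{a_i}(\tilde\beta^i)\le3^{-a_i}R^i_0(\tilde\beta^i).
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
Put $u_j=\beta^i_j-\tilde\beta^i$, $A=(S_iX)^\top S_iX$, and $G=(1+\eta)\hat H-\mu A$. By the normal equations $A\tilde\beta^i=(S_iX)^\top S_iY$, the update \eqref{update} reads
\[
\hat H(u_{j+1}+\eta u_{j-1})=Gu_j .
\]
Multiply on the left by $(u_{j+1}-\eta u_{j-1})^\top$. Since $\hat H$ and $G$ are symmetric,
\[
\hn{u_{j+1}}^2-\eta^2\hn{u_{j-1}}^2=u_{j+1}^\top Gu_j-\eta\,u_j^\top Gu_{j-1}.
\]
This says exactly that
\begin{equation}\label{energy}
V_{j+1}=\eta V_j,\qquad\text{where}\quad V_j:=\hn{u_j}^2-u_j^\top Gu_{j-1}+\eta\hn{u_{j-1}}^2 .
\end{equation}

It remains to compare $V_j$ with the error. From $4.12<\sqrt{17}<4.13$ we get $\frac3{32}<\eta<\frac1{10}$. By \eqref{embed}, $\frac9{11}\hat H\preceq A\preceq\frac{11}9\hat H$, so $\frac{27}{44}\hat H\preceq\mu A\preceq\frac{55}{36}\hat H$. Therefore $-\frac12\hat H\preceq G\preceq\frac12\hat H$, and polarization gives $|u^\top Gv|\le\frac12\hn u\hn v$ for all $u,v$. With $x=\hn{u_j}$ and $y=\hn{u_{j-1}}$, it follows that
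\[
V_j\ge x^2-\tfrac12xy+\tfrac3{32}y^2=\tfrac13x^2+\tfrac23\bigl(x-\tfrac38y\bigr)^2\ge\tfrac13x^2\ge\tfrac3{10}\|Xu_j\|^2 .
\]
The same bounds give
\[
V_0\le\bigl(1+\tfrac12+\tfrac1{10}\bigr)\tfrac{11}{10}\,R^i_0(\tilde\beta^i)^2\le\tfrac95\,R^i_0(\tilde\beta^i)^2 .
\]
By \eqref{energy}, $V_j=\eta^jV_0$, so $\|Xu_j\|^2\le6\cdot10^{-j}R^i_0(\tilde\beta^i)^2$ for $0\le j\le a_i$. Taking $j=a_i-1$ and $j=a_i$, we obtain
\[
R^i_{a_i}(\tilde\beta^i)^2\le60\cdot10^{-a_i}R^i_0(\tilde\beta^i)^2\le9^{-a_i}R^i_0(\tilde\beta^i)^2,
\]
because $60\cdot0.9^{40}<60\cdot0.35^4<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:one}}]
By Lemma~\ref{lem:event}, it suffices to work on $\mathcal E$. Let $\Delta=\|X(\tilde\beta^i-\beta)\|$. The triangle inequality gives $|R^i_j(\beta)-R^i_j(\tilde\beta^i)|\le\Delta$ for every $j$. Hence, by Lemma~\ref{lem:energy},
\[
R^i_{a_i}(\beta)\le3^{-a_i}R^i_0(\tilde\beta^i)+\Delta\le3^{-a_i}\bigl(R^i_0(\beta)+\Delta\bigr)+\Delta .\qedhere
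\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[\textbf{Proof}]
Work on the event of Theorem~\ref{thm:one}. We have $R^1_0(\beta)=\|X(\beta_0-\beta)\|$, and either rule in \eqref{rules} gives $R^{i+1}_0(\beta)\le R^i_{a_i}(\beta)$. Applying \eqref{onestep} for $i=1,\dots,K+1$ in turn yields
\begin{align*}
\|X(\beta_T-\beta)\|&\le R^{K+1}_s(\beta)\\
&\le3^{-T}\|X(\beta_0-\beta)\|+\sum_{i=1}^{K+1}(1+3^{-a_i})\,3^{-(T-\mathcal T_i)}\|X(\tilde\beta^i-\beta)\| .
\end{align*}
This holds for every $\zeta$, so we may take expectations. The term $i=K+1$ becomes $(1+3^{-s})\delta_\star$, and \eqref{basic} follows.

Finally, $1+3^{-a_i}\le\frac43$, and the numbers $T-\mathcal T_i$ for $i\le K$ are distinct integers not less than $s$. If $\delta_i\le C\delta_\star$, the sum in \eqref{basic} is therefore at most
\[
\tfrac43\,C\delta_\star\sum_{k\ge s}3^{-k}=2C\,3^{-s}\delta_\star ,
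\]
which proves \eqref{final}.
\end{proof}

\end{document}
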